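# REMOVING DEGENERACY FROM COMPACT MANGASARIAN–FROMOVITZ FEASIBLE SETS BY ADDING VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that a compact feasible set defined by $C^r$ constraints ($2\le r<\infty$) satisfying the Mangasarian–Fromovitz condition is the image, under a $C^r$ map, of a compact feasible set whose active gradients are everywhere linearly independent. For every objective function the two problems have corresponding stationary points and local minimizers, and homotopy equivalent lower level sets. A single nondegenerate set serves for all small perturbations of the constraints.

For compact regular systems over a semialgebraic, cone reducible convex set we give exact criteria. Such a model exists if and only if the tangent cones are polyhedral. A nondegenerate semidefinite model exists if and only if the normal cones are spectrahedral of bounded order. Examples show that one cannot in general have $r=\infty$, differentiable dependence on the perturbation, or preservation of second order conditions.

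## 0. Introduction.

The subject of this paper is the constraint system

$$h(x,p)=0,\qquad x\in C\cap\Omega . \tag*{(0.1)(p)}$$

Here $C\subset\mathbb R^n$ is closed and convex, $\Omega\subset \mathbb R^n$ is open, $p$ ranges over an open subset $\Pi$ of a Banach space, and $h:\Omega\times\Pi\to\mathbb R^m$ is $C^r$ with $2\le r<\infty$. We speak of a system *over* $C$ and write $F(p)$ for its feasible set. A feasible point is *regular* if $0\in\operatorname{int}[h_x(x,p)(C-x)]$. It is *nondegenerate* if

$$h_x(x,p)[\operatorname{lin}T_C(x)]=\mathbb R^m , \tag{0.2}$$

where $\operatorname{lin}T_C(x)$ is the largest subspace in the tangent cone. For ordinary equations and inequalities these are, respectively, the Mangasarian–Fromovitz condition and linear independence of the active gradients.

For polyhedral $C$, Robinson [18] proved that near a nondegenerate point all the sets $F(p)$ are $C^r$ diffeomorphic to one polyhedral set. (For other $C$ his definition is stronger than (0.2), which is the form now standard [3].) He also observed that a point may be degenerate in one description of a set and nondegenerate in another. This raises the question of how much degeneracy can be removed by changing the description.

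Under regularity alone, compact Mangasarian–Fromovitz sets stay homeomorphic when perturbed [6], but a homeomorphism need not respect stationary points. They cannot in general be straightened by diffeomorphisms, because their corners may be infinite in number and may split when $p$ changes; compare [9]. Squared slack variables turn nondegeneracy into linear independence, but they do not remove degeneracy [12]. Lu [13] rewrote constant rank constraints so as to obtain regularity, though not nondegeneracy. The closest work is that of Levin, Kileel and Boumal [11]. They determine when a given smooth parametrization preserves minimizers and stationary points, and they construct one when a certain fiber product is a manifold.

In Section 1 we define the maps that preserve stationary points, minimizers and the topology of level sets for all objectives at once. We call them faithful.

In Section 2 we prove the main result. If $C$ is polyhedral and $F(p_0)$ is compact and regular, then for $p$ near $p_0$ the part of $F(p)$ near $F(p_0)$ is a faithful $C^r$ image of one fixed, compact, nondegenerate feasible set. Thus Robinson's reduction to a fixed set survives without nondegeneracy or any rank condition, provided one allows more variables. The proof uses Whitney's phenomenon of a function that is not constant on a connected set of critical points [21], and we show that some such device is unavoidable.

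Section 3 treats optimization problems. Among compact regular systems over semialgebraic, cone reducible sets, we determine exactly which have a nondegenerate polyhedral model, a nondegenerate semidefinite model, or an unconstrained model on a compact manifold. We also show that no nondegenerate polyhedral model can in general retain second order conditions. These are structure theorems; the models we construct are not proposed for computation.

## 1. Faithful maps and regular systems.

For a set $F$ let $T_F(x)$ be the contingent cone and $N_F(x)$ its polar. A point $x\in F$ is *stationary* for $f$ if $f'(x)d\ge0$ for all $d\in T_F(x)$. At a regular point of (0.1)(p) one has

$$T_{F(p)}(x)=T_C(x)\cap\ker h_x(x,p), \tag{1.1}$$

and stationarity is the usual multiplier rule [17], [3]. Nondegenerate points are regular.

**DEFINITION 1.1:** *Let $\psi$ be $C^1$ near a set $\Lambda$, with $\psi(\Lambda)=F$. We call $\psi$ a **faithful** map of $\Lambda$ onto $F$ if*

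*a. $\operatorname{cl}[\psi'(y)T_\Lambda(y)]=T_F(\psi(y))$ for every $y\in\Lambda$;*

*b. $\psi:\Lambda\to F$ is open in the relative topologies;*

*c. for every $A\subset F$, the map $\psi:\Lambda\cap\psi^{-1}(A)\to A$ is a homotopy equivalence.*

When $\Lambda$ is a manifold, (a) and (b) are the criteria of [11, Ths. 2.3, 2.4].

**PROPOSITION 1.2:** *Let $\psi$ be faithful and $f$ be $C^1$. Then $y$ is a stationary point, local minimizer, or global minimizer of $f\circ\psi$ on $\Lambda$ if and only if $\psi(y)$ has the same property for $f$ on $F$. Corresponding lower level sets are homotopy equivalent.*

PROOF: The four assertions follow, in order, from (a), from continuity and (b), from surjectivity, and from (c). ∎

For example, the cone over a square is a faithful linear image of $\mathbb R^4_+$. In general we shall have to choose generators for the tangent cones at all points simultaneously, and for this we restrict $C$.

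Call $C$ *admissible* if it is semialgebraic and for each $c\in C$ there is a finite $L(c)$ with

$$\operatorname{dist}(d,T_C(c'))\le L(c)\,|c-c'|\,|d|\qquad(d\in T_C(c),\ c'\in C). \tag{1.2}$$

Only $c'$ near $c$ matter here, since the left side is at most $|d|$.

Condition (1.2) holds if $C$ is $C^2$ cone reducible [3, Def. 3.135]. In that case $C=\Xi^{-1}(K_0)$ near $c$, where $K_0$ is a closed convex cone, $\Xi$ is a $C^2$ submersion and $\Xi(c)=0$. Hence $T_C(c)=\Xi'(c)^{-1}K_0$ and $T_C(c')\supset\Xi'(c')^{-1}K_0$, and (1.2) follows on applying a bounded right inverse of $\Xi'(c')$. In particular polyhedra, second order cones, semidefinite cones and their products are admissible.

We shall use three hypotheses.

- **(A1)** $F(p_0)$ is nonempty and compact, and all its points are regular.
- **(A2)** $C$ is admissible.
- **(A3)** $K$ is a nonzero, pointed, closed, convex, semialgebraic cone. For all $p\in\Pi$ and $x\in F(p)$, the cone on the right of (1.1) is the closure of a linear image of $K$.

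Under (A2), if the cones on the right of (1.1) are all polyhedral, then (A3) holds with $K$ an orthant. Indeed, the cones $T_C(c)\cap\ker A$ form a semialgebraic family indexed by $(c,A)$. So do the sets of unit extreme vectors of their pointed parts, and the finite members of a semialgebraic family have bounded cardinality. For this and the other facts of semialgebraic geometry used below, see [2], [5].

Replacing $\mathbb R^n$ by the affine hull of $C$, we assume in the proofs that $\operatorname{int}C\neq\emptyset$. The first lemma describes the boundary of $F(p)$ as a Lipschitz graph. Its content is familiar; compare [6], [10].

**LEMMA 1.3:** *Assume (A1). There exist an open neighborhood $W$ of $F(p_0)$, a ball $V$ about $p_0$, a $C^r$ manifold $M$, and diffeomorphisms $E_p$ of $M$ onto $W\cap h(\cdot,p)^{-1}(0)$, jointly $C^r$ on $M\times V$, with the following properties.*

*i) There is a $C^r$ function $\rho$ on $M$ with $\{\rho\ge-4\}$ compact. A $C^r$ diffeomorphism identifies $\{|\rho|\le4\}$ with $B\times[-4,4]$, where $B$ is a compact $C^\infty$ submanifold of a Euclidean space (possibly empty), and $\rho(\theta,t)=t$.*

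*ii) There is a Lipschitz function $u:B\times V\to[-\frac14,\frac14]$ such that $E_p$ maps*

$$G(p):=\{\rho\ge1\}\cup\{(\theta,t)\mid t\ge u(\theta,p)\}$$

*onto $W\cap F(p)$.*

*iii) All points of $W\cap F(p)$ are regular. At $x(\theta,p):=E_p(\theta,u(\theta,p))$ there is a vector $e(\theta,p)\in\ker h_x$, Lipschitz in $(\theta,p)$, such that the closed unit ball about $e(\theta,p)$ lies in $T_C(x(\theta,p))$.*

PROOF: By regularity $h_x$ is onto along $F(p_0)$, so the zero set of $h(\cdot,p_0)$ is a $C^r$ manifold near $F(p_0)$. Choose a $C^\infty$ matrix function $A$ with $h_xA$ invertible there. Let $M$ be a small relatively compact open neighborhood of $F(p_0)$ in this manifold.

The map $(z,w)\mapsto z+A(z)w$ is a diffeomorphism of the product of $M$ and a small ball onto an open set $W$. For $p$ near $p_0$, the implicit function theorem gives a unique solution $w(z,p)$ of $h(z+A(z)w,p)=0$ in that ball. Put $E_p(z)=z+A(z)w(z,p)$. We may suppose that $h_x$ is onto throughout $W\times V$.

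From the gauge of $C$ about an interior point we obtain a convex $1$-Lipschitz function $\gamma$ with $C=\{\gamma\le0\}$ and $\operatorname{int}C=\{\gamma<0\}$. Its directional derivative $\gamma'(x;d)$ is sublinear in $d$ and upper semicontinuous in $(x,d)$ [19, Cor. 24.5.1]. At each $z\in M$ with $\gamma(z)=0$, regularity gives $d\in\ker h_x\cap\operatorname{int}(C-z)$, so that $\gamma'(z;d)<0$.

Give $M$ a compatible $C^\infty$ structure [8, Ch. 2]. For small $\delta>0$ the set $\{z\in M\mid\gamma(z)\le2\delta\}$ is compact. A partition of unity yields, after decreasing $\delta$, a $C^\infty$ vector field $e_0$ on $M$ with $\gamma'(z;e_0(z))\le-3$ wherever $|\gamma(z)|\le2\delta$.

Take a fine mollification $\tilde\gamma$ of $\gamma$ and a small $V$. Then $|\tilde\gamma-\gamma|$ and $|\gamma\circ E_p-\gamma|$ are at most $\delta/40$ on $M$, and

$$\tilde\gamma'(z)e_0(z)\le-2,\qquad \gamma'(E_p(z);E_p'(z)e_0(z))\le-2\qquad(|\gamma(z)|\le2\delta). \tag{1.3}$$

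Let $\rho=-5\tilde\gamma/\delta$. By (1.3) the trajectories of $e_0$ cross the compact band $\{|\rho|\le5\}$ transversally. Parametrizing them by $\rho$ gives (i), with $B$ a smooth copy of $\{\rho=0\}$.

The function $5\gamma(E_p(z))/\delta$ differs from $-\rho(z)$ by at most $\frac14$. On the band it is Lipschitz in $(z,p)$, and it decreases in $t$ at a rate bounded away from zero. Its zero $t=u(\theta,p)$ is therefore unique and Lipschitz, which proves (ii).

Finally, put $e=E_p'(z)e_0(z)$ at $z=(\theta,u(\theta,p))$. By (1.3), $\gamma'(x;e+d)<0$ for $|d|\le1$, so $e+d\in T_C(x)$. Thus $x(\theta,p)$ is regular. The other points of $W\cap F(p)$ are interior to $C$, so they are regular too. ∎

The tangent cones jump as the point moves. Nevertheless they have Lipschitz generators, because a generator is allowed to shrink to zero.

**LEMMA 1.4:** *Assume (A1)–(A3). After shrinking $V$, there are an integer $l$ and linear maps $Y(\theta,p)$ with values in $\ker h_x(x(\theta,p),p)$, bounded and Lipschitz on $B\times V$, such that*

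$$\operatorname{cl}[Y(\theta,p)K^l]=T_{F(p)}(x(\theta,p)).$$

PROOF: Write $j(\theta,p)=(x,h_x(x,p))$ with $x=x(\theta,p)$. Let $P_0(\theta,p)$ be the orthogonal projector on $\ker h_x(x,p)$. For small $V$ both maps are bounded and Lipschitz, and $h_x(x,p)$ has a uniformly bounded right inverse.

Let $J$ consist of the pairs $(c,A)$, in a fixed ball containing the range of $j$, for which $c\in C$ and

$$T_C(c)\cap\ker A=\operatorname{cl}(XK)\quad\text{for some linear } X\text{ with }|X|\le1 .$$

This set is semialgebraic, and by (A3) it contains the range of $j$. Choose such an $X$ as a semialgebraic function on $J$, and let $L(c)$ be the least constant in (1.2). Partition $J$ into finitely many locally closed semialgebraic $C^1$ manifolds, on each of which $X$ and $L$ are $C^1$.

Fix one of these manifolds, say $S$. Let $\tau(i)$ be the distance from $i$ to the closed set $\operatorname{cl}S\setminus S$, with $\tau=1$ if that set is empty. For $i=(c,A)\in S$ put

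$$b(i)=L(c)+\sup_{i'\in S\setminus\{i\}}\frac{|X(i)-X(i')|}{|i-i'|},$$

an empty supremum being zero. The function $b$ is semialgebraic and locally bounded. Its supremum over the compact set $S\cap\{\tau\ge s\}$ is therefore a finite semialgebraic function of $s>0$, and so is bounded by a power of $1/s$ for small $s$. Hence $\tau^Nb$ is bounded on $S$ for some integer $N\ge1$.

It follows that $\tau^NX$ is Lipschitz on $S$. Extend it to a Lipschitz map $\tilde X$ on the whole space; this map vanishes on $\operatorname{cl}S\setminus S$. Choose a linear functional $\ell$ with $\ell(a)\ge|a|$ on $K$, and set

$$Y_S(\theta,p)a=P_0\tilde X(j)a+c_0\operatorname{dist}(j,S)\,\ell(a)\,e ,$$

where $P_0$, $j$ and $e$ are evaluated at $(\theta,p)$. This map is Lipschitz and has values in $\ker h_x$.

We claim that $Y_SK\subset T_C(x)$ if $c_0$ is large. Let $i=(c,A)$ be a point of $\operatorname{cl}S$ nearest to $j$. Put $\Delta=|i-j|$ and, for $a\in K$, put $d=\tilde X(i)a$. Then $d\in T_C(c)\cap\ker A$, so $|h_xd|\le\Delta|d|$ and

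$$|P_0\tilde X(j)a-d|=O(\Delta|a|).$$

By (1.2) and the boundedness of $\tau^NL$, also $\operatorname{dist}(d,T_C(x))=O(\Delta|a|)$. The constants are uniform, so the claim follows from Lemma 1.3(iii).

Thus $Y_SK\subset T_{F(p)}(x)$ always. When $j\in S$ we have $Y_SK=X(j)K$, which is dense in that cone. Taking $Y(\theta,p)(a_S)_S=\sum_SY_S(\theta,p)a_S$ finishes the proof. ∎

## 2. Structure of the feasible set.

We can now state the main theorem. A single unperturbed system is included by taking $\Pi$ to be a point.

**THEOREM 2.1:** *Let $2\le r<\infty$, and assume (A1)–(A3). Then there exist neighborhoods $W$ of $F(p_0)$ and $V$ of $p_0$, and a $C^r$ system over a cone $\mathbb R^{n'}\times K^l\times\mathbb R_+$ that does not depend on $p$, such that:*

*i) its feasible set $\Lambda$ is compact, and every point of $\Lambda$ is nondegenerate;*

*ii) for each $p\in V$ there is a faithful $C^r$ map $\psi_p$ of $\Lambda$ onto $W\cap F(p)$;*

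*iii) $\psi_p(y)$ is Lipschitz in $p$, uniformly for $y\in\Lambda$, and its derivatives in $y$ up to order $r$ are continuous in $(y,p)$.*

The construction has two groups of variables. Those in $K^l$ move a boundary point along the generators of Lemma 1.4, and they account for all first order information. The others locate the boundary point. They do so through a map whose derivative vanishes over the entire boundary, so that the corners do not affect its smoothness.

To describe this we need some notation. Let $P$ be the nearest point projection onto $B$, and let $\vartheta$ be a $C^\infty$ probability density supported in the unit ball. For a function $g$ on $B$, for $\theta$ near $B$ and for small $\sigma\ge0$, put

$$g_\sigma(\theta)=\int g(P(\theta-\sigma\zeta))\,\vartheta(\zeta)\,d\zeta .$$

If $g$ is Hölder continuous with exponent $\alpha\le1$ and constant $[g]$, differentiation of the kernel gives

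$$|\partial^\beta_{\theta,\sigma}\,g_\sigma(\theta)|\le c_\beta[g]\,\sigma^{\alpha-|\beta|}\qquad(\sigma>0,\ |\beta|\ge1). \tag{2.1}$$

Put $\kappa=r+1$. The following lemma is proved in the appendix.

**LEMMA 2.2:** *Given $B$ and $k$, there are an integer $\nu$ and a $C^r$ manifold structure on the topological space $B\times\mathbb R^\nu\times\mathbb R^k$ with the following properties. Write its points as $(\theta,q)$ with $q=(v,a)$, and put $\sigma=|q|^\kappa$.*

*i) Where $q\ne0$ the structure is the usual one.*

*ii) The function $a$ is a $C^r$ submersion.*

*iii) The functions $\theta$, $\sigma$ and $g_\sigma(\theta)$, for every Lipschitz $g$, are $C^r$ near $\{q=0\}$. Their derivatives of orders $1,\dots,r$ tend to zero as $q\to0$, uniformly over all $g$ with a given Lipschitz constant.*

PROOF OF THEOREM 2.1: We use Lemmas 1.3 and 1.4. To shorten the notation, write $K\subset\mathbb R^k$ for $K^l$ and suppress $p$. All constants will be independent of $p\in V$.

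*Step 1. A family of deformations of $M$.* In the coordinates $(\theta,t)$, the map $Y$ becomes a Lipschitz pair $(X(\theta),\eta(\theta))$, with $X(\theta)a$ tangent to $B$ and $\eta(\theta)a\in\mathbb R$. For $a\in K$ the vector $(Xa,\eta a)$ is tangent to the epigraph of $u$. Hence $u'(\theta)X(\theta)a\le\eta(\theta)a$ wherever $u$ is differentiable.

If $u\circ P$ is differentiable at $\theta'$, then $u$ is differentiable at $P\theta'$. If also $\theta\in B$ and $|\theta'-\theta|\le\sigma$, then

$$P'(\theta')P'(\theta)X_\sigma(\theta)a=X(P\theta')a+O(\sigma|a|).$$

Applying $u'(P\theta')$ and averaging over $\theta'$, we obtain

$$u_\sigma'(\theta)P'(\theta)X_\sigma(\theta)a\le\eta_\sigma(\theta)a+O(\sigma|a|)\qquad(\theta\in B,\ a\in K,\ \sigma>0). \tag{2.2}$$

Choose a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le1$, equal to $1$ for $|t|\le1$ and to $0$ for $|t|\ge3$. With $q=(v,a)$ and $\sigma=|q|^\kappa$ as in Lemma 2.2, define for $|q|\le\varepsilon$

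$$\Phi_q(\theta,t)=\Big(P\big(\theta+\chi(t)X_\sigma(\theta)a\big),\ \ t+\chi(t)\big[u_\sigma(\theta)+\eta_\sigma(\theta)a\big]\Big). \tag{2.3}$$

Extend $\Phi_q$ by the identity to the rest of $M$.

Let $q\ne0$. If the terms containing $a$ are omitted, the Jacobian of (2.3) is bounded and triangular, with diagonal blocks $I$ and $1+\chi'u_\sigma\ge\frac34$. By (2.1) the omitted terms contribute $O(|a|)$. So for small $\varepsilon$ the map $\Phi_q$ is a local diffeomorphism with uniformly bounded inverse Jacobian, and it changes $t$ by less than $\frac12$.

Being proper, $\Phi_q$ is a covering of $B\times(-4,4)$. Points with $t>\frac72$ have exactly one preimage, so $\Phi_q$ is a diffeomorphism. The map $\Phi_0$ is a homeomorphism carrying $\{\rho\ge0\}$ onto $G$.

Consequently $(z,q)\mapsto(\Phi_q(z),q)$ is a continuous bijection equal to the identity outside a compact set. It is therefore a homeomorphism, and it is a $C^r$ diffeomorphism where $q\neq0$.

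*Step 2. A monotonicity property.* For a large constant $\mu$ put

$$H=\{(z,q)\in M\times\mathbb R^{\nu+k}\mid\rho(z)=\mu(\sigma+|a|^2)\},\qquad H_K=H\cap\{a\in K\}.$$

These compact sets do not depend on $p$. We require $\mu\varepsilon^\kappa>\max\rho$, so that $|q|<\varepsilon$ on $H$. Define $\varphi:H\to M$ by $\varphi(z,q)=\Phi_q(z)$. The points of $H$ lying over $\xi\in M$ correspond to the zeros of

$$\Gamma(\xi,q)=\mu(\sigma+|a|^2)-\rho(\Phi_q^{-1}(\xi)).$$

Let a dot denote the derivative along $s\mapsto sq$ at $s=1$, with $\xi$ fixed. Thus $\dot a=a$ and $\dot\sigma=\kappa\sigma$. We claim that, for large $\mu$,

$$\Gamma(\xi,q)=0,\quad q\ne0,\quad a\in K\quad\Longrightarrow\quad\dot\Gamma>0 . \tag{2.4}$$

Let $z=\Phi_q^{-1}(\xi)$, so that $\rho(z)=\mu(\sigma+|a|^2)>0$. The first term of $\Gamma$ has derivative at least $2\rho(z)$. Differentiating $\Phi_q(z)=\xi$ and using (2.1) gives $\dot z=O(|a|+\sigma)$. We may suppose $\varepsilon$ was chosen so small that this forces $|\rho'(z)\dot z|<1$. Then (2.4) holds when $\rho(z)\ge1$.

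If $0<\rho(z)<1$, then $z=(\theta,t)$ and $\chi=1$ near $t$. The two components of the differentiated equation give

$$\dot\theta+P'(\theta)X_\sigma(\theta)a=O(|a|^2+\sigma),$$

$$\dot t+u_\sigma'(\theta)\dot\theta+\eta_\sigma(\theta)a=O(|a|^2+\sigma).$$

With (2.2) these yield $\dot t\le c_1(|a|^2+\sigma)$, where $c_1$ does not depend on $\mu$. Hence $\dot\Gamma\ge(2\mu-c_1)(\sigma+|a|^2)$, and (2.4) holds once $2\mu>c_1$.

*Step 3. The topology of $\varphi$.* Let $S$ be the set of unit vectors in $\mathbb R^\nu\times K$. Fix $\omega\in S$ and consider $\Gamma(\xi,\lambda\omega)$ for $0\le\lambda\le\varepsilon$. It is positive at $\lambda=\varepsilon$. By (2.4) it has at most one zero with $\lambda>0$, and it is negative between $0$ and such a zero.

Its value at $\lambda=0$ is negative, zero, or positive according as $\xi$ is interior to $G$, on the boundary $\partial G$, or outside $G$. So there is exactly one positive zero if $\xi$ is interior to $G$, and no zero if $\xi\notin G$. If $\xi\in\partial G$ there is no positive zero, since by (2.4) it would persist at nearby points outside $G$.

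Thus $\varphi(H_K)=G$, and for $(\xi,\omega)\in G\times S$ there is a unique zero $\lambda(\xi,\omega)\in[0,\varepsilon]$. The function $\lambda$ has closed graph, so it is continuous. Put

$$\Theta(\xi,\omega)=(\Phi_q^{-1}(\xi),q),\qquad q=\lambda(\xi,\omega)\omega .$$

Then $\Theta:G\times S\to H_K$ is a continuous surjection of compact Hausdorff spaces, and hence a quotient map. It collapses $\{\xi\}\times S$ to a point for $\xi\in\partial G$, and makes no other identifications. Moreover $\varphi\circ\Theta$ is the projection on $G$. That projection is open, so $\varphi:H_K\to G$ is open.

Choose a unit vector $a_0\in K$ and let $\omega_0=(0,a_0)$. Since $K$ is pointed, $-\omega_0\notin S$. Normalizing $(1-s)\omega+s\omega_0$ therefore contracts $S$ to $\omega_0$. This contraction descends to a deformation retraction of $H_K$ onto $\Theta(G\times\{\omega_0\})$ that leaves $\varphi$ unchanged. As $\varphi$ maps this last set homeomorphically onto $G$, it has property (c) of Definition 1.1.

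*Step 4. Smoothness and tangent cones.* Where $q\ne0$, the set $H$ is a $C^r$ hypersurface and $\varphi$ is $C^r$. Near $\{q=0\}$, the set $H$ is the graph $t=\mu(\sigma+|a|^2)$ over the variables $(\theta,q)$. We give that part the structure of Lemma 2.2. This makes $H$ a compact $C^r$ manifold, independent of $p$.

Near $\{q=0\}$ we have

$$\varphi=\big(P(\theta+X_\sigma(\theta)a),\ \ \mu\sigma+\mu|a|^2+u_\sigma(\theta)+\eta_\sigma(\theta)a\big).$$

By Lemma 2.2 this is $C^r$. At a point $y=(\theta,0)$ its derivative is $(X(\theta),\eta(\theta))\,a'(y)$, so that

$$(E_p\circ\varphi)'(y)=Y(\theta,p)\,a'(y). \tag{2.5}$$

Since $a$ is a submersion at $y$, we have $T_{H_K}(y)=a'(y)^{-1}K$. Lemma 1.4 now gives property (a) for $E_p\circ\varphi$ at $y$.

At a point $y=\Theta(\xi,\omega)$ with $q\ne0$, the point $\xi$ is interior to $G$. By (2.4) and the implicit function theorem, $\Theta(\cdot,\omega)$ is a local $C^r$ right inverse of $\varphi$ through $y$, with values in $H_K$. So property (a) holds there too.

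The functions $u$, $X$ and $\eta$ are Lipschitz in $(\theta,p)$, so $E_p\circ\varphi$ is Lipschitz in $p$. Its derivatives on $H$ are jointly continuous in $(y,p)$. Where $q\neq0$ this follows from the convolution formula, and at $q=0$ it follows from the uniformity in Lemma 2.2(iii).

We also have

$$a'(y)[T_H(y)]+\operatorname{lin}T_K(a(y))=\mathbb R^k\qquad(y\in H_K). \tag{2.6}$$

At $q=0$ this is Lemma 2.2(ii). At $q\ne0$ the radial vector $(0,v,a)$ is transversal to $H$. Any variation of $a$ can therefore be made tangent to $H$ by subtracting a multiple of this vector, and $a\in\operatorname{lin}T_K(a)$.

*Step 5. Description by constraints.* Identify $H$, by a $C^r$ diffeomorphism, with a compact $C^\infty$ submanifold of some $\mathbb R^{n'}$ [8]. Let $\pi$ be the nearest point projection of an open tube onto $H$. For $\delta$ smaller than the radius of the tube, consider the system

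$$a(\pi y)-b=0,\qquad |y-\pi y|^2+s-\delta^2=0,\qquad (y,b,s)\in\mathbb R^{n'}\times K\times\mathbb R_+ .$$

Its feasible set $\Lambda$ is compact. On the lineality space of the tangent cone, the derivative of the first equation is onto by (2.6). The second equation can be varied without changing the first: one moves $s$ if $s>0$, and moves $y$ along $y-\pi y$ if $s=0$. This proves (i).

Finally, $\Lambda$ is a closed disk bundle over $H_K$, with $C^r$ local trivializations. Its projection is open and maps tangent cones onto tangent cones, and $\Lambda$ retracts along the disks to the zero section. Hence $\psi_p(y,b,s):=E_p(\varphi(\pi y))$ satisfies (ii) and (iii). ∎

**COROLLARY 2.3:** *If $C$ is polyhedral, $2\le r<\infty$, and (A1) holds, then the conclusions of Theorem 2.1 hold with $K$ an orthant. Thus $\Lambda$ is defined by equations and sign constraints whose active gradients are linearly independent at every feasible point.*

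PROOF: We saw in Section 1 that (A2) and (A3) are automatic in this case. ∎

Adjoining the variable $x$ and the equation $x=\psi_p(y)$ preserves nondegeneracy. So $W\cap F(p)$ is the coordinate projection of a nondegenerate feasible set.

For polyhedral $C$ there is also a local version that needs no compactness. Given a regular point $x_0$, replace $C$ by its intersection $C_\varepsilon$ with a cube of radius $\varepsilon$ about $x_0$. At a feasible $x\in C_\varepsilon$, the set $h_x(x,p_0)(C_\varepsilon-x_0)$ contains a ball about the origin of radius proportional to $\varepsilon$, whereas $h_x(x,p_0)(x-x_0)=o(\varepsilon)$. Hence (A1) holds for small $\varepsilon$.

The theorem gives only Lipschitz dependence on $p$, and only finite smoothness in $y$. Neither restriction can be dropped.

**PROPOSITION 2.4:**

*i) Let $h(x,p)=h(x)-p$ with $p\in\mathbb R^m$. If $\psi_p(y)\in F(p)$ for $p$ near $0$, and $p\mapsto\psi_p(y)$ is differentiable at $0$, then $\psi_0(y)$ is nondegenerate.*

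*ii) There is a compact set $F\subset\mathbb R^2$, defined by three $C^\infty$ inequalities satisfying the Mangasarian–Fromovitz condition, with the following property. Suppose a nondegenerate $C^r$ system over a polyhedron has a compact feasible set $\Lambda$, and a $C^r$ map $\psi$ carries $\Lambda$ onto $F$. Then the system has more than $r$ variables. In particular, there is no such system and map of class $C^\infty$.*

PROOF: In (i), the derivative is a right inverse of $h'(\psi_0(y))$ whose range is a subspace of $T_C(\psi_0(y))$. This gives (0.2).

For (ii), take a Cantor set $Z\subset[0,1]$ of positive measure. In each bounded gap place a $C^\infty$ function, compactly supported in the gap, with a simple zero at the midpoint. Scale these so that their sum $g$ is $C^\infty$ and $|g|\le\frac12$. Let

$$F=\{x\mid x_2\ge g(x_1),\ \ x_2\ge-g(x_1),\ \ |x|^2\le4\}.$$

The direction $(0,1)$ strictly improves the first two constraints. They are active together with the third only at $(\pm2,0)$, where the direction $(\mp1,1)$ improves all three. So the system is regular. At $(x_1,0)$, with $x_1$ a midpoint, the tangent cone of $F$ is pointed.

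For each face $D$ of the polyhedron, nondegeneracy implies that the equations define a $C^r$ submanifold $M_D$ of $\operatorname{aff}D$ near $\Lambda\cap D$. Let $Z_D$ be the set of values of the first component $\psi_1$ at those of its critical points on $M_D$ that lie in $\Lambda\cap D$. This set is compact.

Suppose that $\psi(y)=(x_1,0)$ with $x_1$ a midpoint and $y\in\Lambda\cap\operatorname{ri}D$. Then $M_D\subset\Lambda$ near $y$. So $\psi'(y)$ maps the tangent space of $M_D$ into a pointed cone, and therefore to zero.

Thus the closed set $\bigcup_DZ_D$ contains all the midpoints, and hence contains $Z$. But the critical values of a real $C^r$ function on a manifold of dimension at most $r$ have measure zero [15]. Therefore $\dim M_D>r$ for some $D$. ∎

## 3. Application to nonlinear programming.

We turn to the problem

$$\min_x f(x,p)\quad\text{subject to}\quad h(x,p)=0,\ \ x\in C\cap W, \tag*{(3.1)(p)}$$

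and compare it with

$$\min_y f(\psi_p(y),p)\quad\text{subject to}\quad y\in\Lambda . \tag*{(3.2)(p)}$$

**THEOREM 3.1:** *Let $C$ be polyhedral and $2\le r<\infty$, and assume (A1). Take $W$, $V$, $\Lambda$ and $\psi_p$ from Corollary 2.3. Then the constraints of (3.2)(p) do not depend on $p$ or $f$, and their active gradients are everywhere linearly independent.*

*For every $p\in V$ and every $f$ that is $C^1$ in $x$, a point $y$ is a Kuhn–Tucker point, local minimizer, or global minimizer of (3.2)(p) if and only if $\psi_p(y)$ is one of (3.1)(p). Corresponding lower level sets are homotopy equivalent.*

PROOF: Both systems are regular, so their stationary points are their Kuhn–Tucker points. Apply Proposition 1.2. ∎

For nonpolyhedral $C$ there can be an obstruction, and the next theorem identifies it. We drop the parameter.

A cone is *spectrahedral of order $j$* if it is the inverse image, under a linear map, of the cone $\mathbb S^j_+$ of positive semidefinite $j\times j$ matrices. A point of a manifold is *second order critical* for a function if the gradient vanishes and the Hessian is positive semidefinite there. Following [11], a map $\psi$ of a manifold onto $F$ has the property "$2\Rightarrow1$" if, for every $C^2$ function $f$, it sends second order critical points of $f\circ\psi$ to stationary points of $f$ on $F$.

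**THEOREM 3.2:** *Let $F$ be the nonempty compact feasible set of a regular $C^r$ system, $2\le r<\infty$, over an admissible set.*

*i) $F$ is a faithful $C^r$ image of the compact feasible set of a nondegenerate $C^r$ system over a polyhedron if and only if every tangent cone of $F$ is polyhedral.*

*ii) The following are equivalent.*

*a. The cones $N_F(x)$, $x\in F$, are spectrahedral of bounded order.*

*b. $F$ is a faithful $C^r$ image of the compact feasible set of a nondegenerate $C^r$ system over a product of a Euclidean space and semidefinite cones.*

*c. There is an open $C^r$ map, with the property $2\Rightarrow1$, from a compact manifold without boundary onto $F$.*

*d. There is a $C^2$ map, with the property $2\Rightarrow1$, from a finite dimensional manifold without boundary onto $F$.*

PROOF: In (i), necessity follows from Definition 1.1(a), since linear images of polyhedral cones are polyhedral. Sufficiency follows from Theorem 2.1 and the remark after (A3).

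*(a) implies (b).* Write $N_F(x)=\{w\mid-X^*w\in\mathbb S^j_+\}$, with $j$ independent of $x$. Taking polars gives $T_F(x)=\operatorname{cl}(X\mathbb S^j_+)$. So Theorem 2.1 applies with $K=\mathbb S^j_+$.

*(b) implies (a).* The cone $N_\Lambda(y)$ is the sum of the normal cone to the product and the range of the transposed Jacobian. By nondegeneracy, the span of the former meets the latter only at zero. So $N_\Lambda(y)$ is linearly isomorphic to a product of a subspace and semidefinite cones, and it is spectrahedral of bounded order. By Definition 1.1(a), $N_F(\psi(y))$ is its inverse image under $\psi'(y)^*$.

*(a) implies (c).* We combine the proof of Theorem 2.1, where now $K=(\mathbb S^j_+)^l$, with the factorization used in [4]. For square matrices $b_1,\dots,b_l$ let $Q(b)=(b_ib_i^T)_i$. The range of $Q'(b)$ is $\operatorname{lin}T_K(Q(b))$. Hence, by (2.6),

$$H'=\{(y,b)\mid y\in H,\ a(y)=Q(b)\}$$

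is a compact $C^r$ manifold without boundary.

By polar decomposition and continuity of the matrix square root, $Q$ has a continuous right inverse on $K$ through every $b$. So the projection $H'\to H_K$ is open and onto. Thus $\psi(y,b)=E(\varphi(y))$ is an open map onto $F$.

Let $(y,b)$ be second order critical for $f\circ\psi$, and put $x=\psi(y,b)$. Suppose first that $y=\Theta(\xi,\omega)$ has $q\ne0$. Then

$$\xi'\mapsto\big(\Theta(\xi',\omega),\ [\lambda(\xi',\omega)/\lambda(\xi,\omega)]^{1/2}\,b\big)$$

is a local $C^r$ right inverse of $E^{-1}\circ\psi$ through $(y,b)$. So $f'(x)$ vanishes on $T_F(x)$.

If $q=0$, then $b=0$, and $a$ has a local $C^r$ right inverse $\hat y$ through $y$. For any $c$, the curve $s\mapsto(\hat y(s^2Q(c)),sc)$ lies in $H'$. By (2.5), the value of $f\circ\psi$ along it is

$$f(x)+s^2f'(x)YQ(c)+o(s^2).$$

Hence $f'(x)\ge0$ on $YK$, which is dense in $T_F(x)$.

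*(c) implies (d)* trivially.

*(d) implies (a).* Let $x=\psi(y)$ and $D=h'(x)$, and let $D^-$ be a right inverse of $D$. By regularity there is $e\in\ker D\cap\operatorname{int}T_C(x)$. Define

$$g(x')=x'-x+D^-[h(x')-D(x'-x)]+c|x'-x|^2e .$$

Then $g(x)=0$, $g'(x)=I$ and $Dg(x')=h(x')$. For large $c$, the map $g$ therefore carries the part of $F$ near $x$ into $T_F(x)$.

Put $f_w=-\langle w,g\rangle$. If $w\in N_F(x)$, then $y$ is a local minimizer of $f_w\circ\psi$, and so it is second order critical. Conversely, if $y$ is second order critical for $f_w\circ\psi$, then $2\Rightarrow1$ gives $w\in N_F(x)$.

In a chart at $y$, the gradient and Hessian of $f_w\circ\psi$ are linear in $w$. Writing each gradient equation as two inequalities, we see that $N_F(x)$ is spectrahedral of order at most three times the dimension of the manifold. ∎

Polyhedral cones are spectrahedral. So every compact Mangasarian–Fromovitz problem with $C^r$ data has an unconstrained $C^r$ model on a compact manifold. Local minimizers of the two problems correspond, and every second order critical point of the model gives a Kuhn–Tucker point.

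By contrast, the degeneracy of a second order cone problem may be irremovable. The half cone

$$F=\{x\in\mathbb R^3\mid (x_1^2+x_2^2)^{1/2}\le x_3\le1,\ \ x_2\ge0\}$$

has a Slater point, so its description is regular. At the origin,

$$-N_F(0)=\{w\mid w_3\ge(w_1^2+\min\{w_2,0\}^2)^{1/2}\}.$$

The ray through $(1,0,1)$ is a face of this cone that is not exposed. All faces of a spectrahedron are exposed [16], so each of (a)–(d) fails for this set.

Finally, Theorem 3.1 says nothing about second order conditions. The next result shows that no choice of model could preserve them. By [18, Th. 2.2], a nondegenerate feasible set over a polyhedron is locally diffeomorphic to a polyhedral cone. In such coordinates the second order necessary condition says that the gradient is nonnegative on the cone, and that the Hessian is nonnegative on the face where the gradient vanishes.

**PROPOSITION 3.3:** *Let $g(x)=x_1^2+x_2^2-x_3^2$, and let $F\subset\mathbb R^4$ be the feasible set of the regular system $-t\le g(x)\le t$. Let $\Lambda$ be the feasible set of a nondegenerate $C^2$ system over a polyhedron, and let $\psi:\Lambda\to F$ be $C^2$ with $\psi(y)=0$. Then there is a quadratic function $f$ such that $y$ satisfies the second order necessary condition for $f\circ\psi$, although $f$ decreases quadratically along a line through the origin contained in $F$.*

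PROOF: We may take $\Lambda$ to be a polyhedral cone and $y=0$. Write $\psi=(\xi,\tau)$, and put $L=\xi'(0)$ and $Q(w)=\frac12\tau''(0)(w,w)$. Since $\tau\ge|g\circ\xi|$ on $\Lambda$, we have $\tau'(0)\ge0$ on $\Lambda$. On the face $D=\Lambda\cap\ker\tau'(0)$ we have $Q(w)\ge|g(Lw)|$.

Let $Z$ be the zero set of $Q$ on $D$. A point of $Z$ minimizes $Q$ on $D$. It therefore lies in the kernel of the restriction of $Q$ to the span of its minimal face. Hence $Z$ is a finite union of polyhedral cones.

The map $L$ carries each of these to a convex cone in $\{g=0\}$, and such a cone lies in a line. Choose a unit vector $d$ with $g(d)=0$ that is on none of these finitely many lines.

On a polytope, the distance to the nonempty zero set of a quadratic function $Q$ is at most a constant times $|Q|^{1/2}$ [14]. By homogeneity, $Q(w)\ge c\operatorname{dist}(Lw,LZ)^2$ on $D$ for some $c>0$. Write $x^\perp=x-\langle x,d\rangle d$. It follows that for some $\varepsilon>0$,

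$$Q(w)\ge\varepsilon|Lw|^2\quad\text{whenever } w\in D\text{ and }|(Lw)^\perp|\le\varepsilon|Lw| .$$

Take $f(x,t)=t+\varepsilon^{-1}|x^\perp|^2-\varepsilon|x|^2$. The gradient of $f\circ\psi$ at $0$ is $\tau'(0)$, and its quadratic term is

$$Q(w)+\varepsilon^{-1}|(Lw)^\perp|^2-\varepsilon|Lw|^2 .$$

This is nonnegative on $D$, whether or not $|(Lw)^\perp|\le\varepsilon|Lw|$. On the other hand, $(sd,0)\in F$ and $f(sd,0)=-\varepsilon s^2$ for all $s$. ∎

## Appendix.

It remains to prove Lemma 2.2, which we restate. The idea of producing maps with vanishing derivative from Assouad's embedding and Whitney's extension is due to Hajłasz [7]. Here we need to make such a map part of a change of coordinates.

**LEMMA 2.2:** *Given $B$ and $k$, there are an integer $\nu$ and a $C^r$ manifold structure on the topological space $B\times\mathbb R^\nu\times\mathbb R^k$ with the following properties. Write its points as $(\theta,q)$ with $q=(v,a)$, and put $\sigma=|q|^\kappa$, where $\kappa=r+1$.*

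*i) Where $q\ne0$ the structure is the usual one.*

*ii) The function $a$ is a $C^r$ submersion.*

*iii) The functions $\theta$, $\sigma$ and $g_\sigma(\theta)$, for every Lipschitz $g$, are $C^r$ near $\{q=0\}$. Their derivatives of orders $1,\dots,r$ tend to zero as $q\to0$, uniformly over all $g$ with a given Lipschitz constant.*

PROOF: We write $\lesssim$ for inequality up to a constant factor, and $\asymp$ when this holds in both directions.

We shall use the following criterion. Suppose $Z$ is closed, $f$ is $C^r$ off $Z$, and locally

$$\begin{aligned}|f(y)-f(y')|&\lesssim|y-y'|^\kappa &&(y'\in Z),\\ |\partial^\beta f(y)|&\lesssim\operatorname{dist}(y,Z)^{\kappa-|\beta|} &&(y\notin Z,\ 1\le|\beta|\le r).\end{aligned} \tag{A.1}$$

Then $f$ is $C^r$, and its derivatives vanish on $Z$. To see this, extend the derivatives by zero to $Z$. The function $f$ and its derivatives of order less than $r$ then differ from their values at $y'\in Z$ by $O(|y-y'|^2)$, and the derivatives of order $r$ are continuous.

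*Step 1. A first change of variables.* Assouad's theorem [1] states that a doubling metric space, with its distance raised to any power in $(0,1)$, has a bi-Lipschitz embedding in a Euclidean space. Subsets of Euclidean spaces are doubling. So there is $\iota:B\to\mathbb R^\nu$ with

$$|\iota(\theta)-\iota(\theta')|\asymp|\theta-\theta'|^{1/\kappa}.$$

By (2.1), the derivative $\partial_\lambda\,\iota_{\lambda^\kappa}(\theta)$ is bounded for small $\lambda>0$. Multiply $\iota$ by a constant so that the bound is $\frac12$. For small $\lambda:=|q|$ define

$$\Psi_1(\theta,v,a)=(\theta,w,a),\qquad w=v+\iota_{\lambda^\kappa}(\theta).$$

The second summand is $\frac12$-Lipschitz in $v$, so $\Psi_1$ is injective. By invariance of domain it is a homeomorphism onto an open set. It is a diffeomorphism where $q\ne0$. Also

$$\tfrac12\lambda\le|(w-\iota(\theta),a)|\le\tfrac32\lambda. \tag{A.2}$$

*Step 2. A second change of variables.* Let $Z=\iota(B)$ and $d(w)=\operatorname{dist}(w,Z)$. On $Z$ we have $|\iota^{-1}(w)-\iota^{-1}(w')|\lesssim|w-w'|^\kappa$.

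Take Whitney's partition of unity $\{\phi_i\}$ on $\mathbb R^\nu\setminus Z$ [20, Ch. VI]. Let $w_i\in Z$ be nearest to the $i$th cube, and let $d_i$ be the diameter of that cube. Near $Z$ put

$$\theta_0(w)=P\Big(\sum_i\phi_i(w)\,\iota^{-1}(w_i)\Big),\qquad\Delta(w)=\sum_i\phi_i(w)\,d_i^{2\kappa},$$

with $\theta_0=\iota^{-1}$ and $\Delta=0$ on $Z$.

The supports have bounded overlap. On the support of $\phi_i$ one has $d_i\asymp d$, $|w-w_i|\lesssim d$ and $|\partial^\beta\phi_i|\lesssim d^{-|\beta|}$. It follows that $\theta_0$ satisfies (A.1), that $\Delta\asymp d^{2\kappa}$, and that $|\partial^\beta\Delta|\lesssim d^{2\kappa-|\beta|}$. So both functions are $C^r$.

Let $\mathcal E$ be the set of triples $(w,b,a)$ with $w$ near $Z$, with $b$ tangent to $B$ at $\theta_0(w)$, and with $a\in\mathbb R^k$. This is a $C^r$ vector bundle over a neighborhood of $Z$. We obtain charts $y=(w,b,a)$ by expressing $b$ in a smooth local orthonormal frame of $B$, evaluated at $\theta_0(w)$. Define

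$$R=\big[\Delta(w)+(|b|^2+|a|^2)^\kappa\big]^{1/(2\kappa)},$$

$$\Psi_2(w,b,a)=(\theta,w,a),\qquad\theta=P\big(\theta_0(w)+R^{\kappa-1}b\big).$$

In these charts $R$ is comparable to the distance from $Z\times\{0\}\times\{0\}$.

For fixed $(w,a)$, the radial map $b\mapsto R^{\kappa-1}b$ is injective, and its derivative is invertible where $R>0$. The map $b\mapsto P(\theta_0+b)$ is a uniformly bi-Lipschitz diffeomorphism on a small tangent ball. Hence, for small $R$, the map $\Psi_2$ is a homeomorphism onto an open set, and it is a $C^r$ diffeomorphism where $R>0$. It carries $\{R=0\}$ onto the set of points $(\theta,\iota(\theta),0)$, which is $\Psi_1\{q=0\}$.

Transport the structure of $\mathcal E$ by $\Psi_1^{-1}\circ\Psi_2$ to a neighborhood of $\{q=0\}$, and keep the usual structure where $q\neq0$. The two are compatible. This proves (i), and (ii) holds because $a$ is a coordinate in both structures.

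*Step 3. Comparison of the two scales.* We claim that $\lambda\asymp R$. First note that

$$|b|^\kappa\le R^{\kappa-1}|b|\asymp|\theta-\theta_0(w)|\lesssim R^\kappa . \tag{A.3}$$

Let $\iota(\theta')$ be a point of $Z$ nearest to $w$. By (A.3) and (A.1) for $\theta_0$, we have $|\theta-\theta'|\lesssim R^\kappa$. Therefore

$$|w-\iota(\theta)|\le d(w)+|\iota(\theta')-\iota(\theta)|\lesssim R,$$

and (A.2) gives $\lambda\lesssim R$.

Conversely, (A.2) gives $d(w)\lesssim\lambda$ and $|a|\lesssim\lambda$. By (A.3) and (A.1) for $\theta_0$,

$$|b|^\kappa\lesssim|\theta-\theta_0(w)|\lesssim|w-\iota(\theta)|^\kappa\lesssim\lambda^\kappa .$$

This proves the claim.

*Step 4. Estimates of derivatives.* Fix a point $y^*$ in one of our charts with $s:=R(y^*)>0$ small. Mark values at $y^*$ by an asterisk, and introduce the variable $\hat y=(y-y^*)/s$. Call a function *controlled* if its value and its derivatives in $\hat y$ up to order $r$, taken at $\hat y=0$, are bounded independently of $y^*$.

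Since $d(w^*)\lesssim s$, Step 2 shows that

$$(\theta_0-\theta_0^*)/s^\kappa,\qquad\Delta/s^{2\kappa},\qquad b/s,\qquad a/s$$

are controlled. So is $R/s$, whose value is $1$. By the chain rule, $\hat\theta=(\theta-\theta^*)/s^\kappa$ is controlled.

The function $\hat\lambda=\lambda/s$ has value $\asymp1$ by Step 3. It satisfies

$$\hat\lambda^2-\big|s^{-1}\big[w-\iota_{(s\hat\lambda)^\kappa}(\theta^*+s^\kappa\hat\theta)\big]\big|^2-|a/s|^2=0 .$$

The vector inside the first norm has the bounded value $v^*/s$. By (2.1) with $\alpha=1/\kappa$, its derivatives with respect to $w/s$, $\hat\theta$ and $\hat\lambda$ are bounded. By the normalization of $\iota$, the partial derivative of the left side with respect to $\hat\lambda$ is at least $2\hat\lambda-|v|/s\ge\hat\lambda$. Implicit differentiation now shows that $\hat\lambda$ is controlled. Hence so is $\sigma/s^\kappa$.

Let $g$ have Lipschitz constant at most $1$. By (2.1) with $\alpha=1$ and the chain rule, $[g_\sigma(\theta)-g_{\sigma^*}(\theta^*)]/s^\kappa$ is controlled, with bounds independent of $g$. Returning to the variable $y$, we obtain the second line of (A.1) for $\theta$, $\sigma$ and $g_\sigma(\theta)$, with $\{R=0\}$ as the closed set.

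For the first line, let $y'=(\iota(\theta'),0,0)$. By (A.3), by (A.1) for $\theta_0$, and by Step 3,

$$|\theta-\theta'|+\sigma\lesssim R^\kappa+|w-\iota(\theta')|^\kappa\lesssim|y-y'|^\kappa .$$

Moreover $|g_\sigma(\theta)-g(\theta')|\lesssim|\theta-\theta'|+\sigma$. The criterion therefore applies to all three functions, and (iii) follows. ∎
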